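# A MEAN VALUE PROOF OF THE SIGMA-DELTA ERROR BOUND FOR SMOOTHLY TERMINATED FRAME PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bound of Bodmann, Paulsen and Abdulbaki for standard $K$th-order sigma-delta quantization of tight frames obtained by regular sampling of a path. The assumptions and the constant are theirs: the algorithm starts from the zero state, the quantizer is not overloaded, and the path has an absolutely continuous derivative of order $K-1$ and vanishes at its endpoint together with its first $K-1$ derivatives. The proof applies the mean value theorem to the whole error sum, regarded as a function of a shift of the sampling grid. It uses no B-splines, iterated integrals or higher-order differences of the path.

*Key words and phrases.* Frames, frame paths, sigma-delta quantization.

## 1. INTRODUCTION

A vector in a finite-dimensional Hilbert space can be stored digitally by expanding it in a frame and replacing each coefficient with a value from a finite alphabet. Sigma-delta algorithms choose these values recursively, so that the rounding errors largely cancel in the reconstruction. For bandlimited functions, Daubechies and DeVore [DD03] showed that a stable algorithm of order $K$ has an error that decays like the $K$th power of the sampling step. For finite frames, the first and second orders were studied in [BPY06a, BPY06b, BP07]. In that setting, boundary terms can spoil the higher-order rate. They can be controlled by changing the dual frame [LPY10] or by designing the frame itself.

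Bodmann, Paulsen and Abdulbaki [BPA07] took the second course. Let $f$ be a path on $[a,b]$ in a real Hilbert space, with $f^{(K-1)}$ absolutely continuous and $f(b)=\dots=f^{(K-1)}(b)=0$. Suppose that its $N$ regular samples form an $NC$-tight frame $F_N$. Their main result states that if $x\in\operatorname{span}F_N$ does not overload a quantizer of accuracy $\epsilon$, then the standard $K$th-order algorithm, started from the zero state, satisfies

$$
\|x-Q_{F_N}^{(K)}(x)\|\le \frac{\epsilon(b-a)^{K-1}}{CN^K}\max_{\|v\|=1}\int_a^b|\langle f^{(K)}(t),v\rangle|\,dt .
$$

Our purpose is to simplify the proof of this inequality.

The earlier proofs of such bounds that we know have two stages. First, repeated summation by parts moves all $K$ differences onto the path. Then a separate argument compares the sum of the absolute values of these $K$th differences with the integral of the $K$th derivative. In [DD03] and [BPA07], the second stage uses a B-spline representation of the differences and the partition of unity formed by the B-splines. The most elementary version we know is that of Graf, Krahmer and Krause-Solberg [GKK19, Proposition 2], who work on the circle and use a $K$-fold integral and a change of variables. The recent report [Wan26] also transfers all differences to the sampled function.

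We avoid the second stage by turning each difference into a derivative as soon as it appears. Let $h=(b-a)/N$ and $t_j=a+jh$. Let $\varphi$ be differentiable and vanish on $[b,\infty)$, and let $w_0,\dots,w_N$ be real numbers with $w_0=0$. Then

$$
\sum_{j=1}^N (w_j-w_{j-1})\varphi(t_j)=\sum_{j=1}^N w_j\big(\varphi(t_j)-\varphi(t_j+h)\big)=-h\sum_{j=1}^N w_j\,\varphi'(t_j+\xi),
$$

with *one and the same* $\xi\in(0,h)$ for all $j$. Indeed, the mean value theorem applies to the single function $s\mapsto\sum_j w_j\varphi(t_j+s)$. The last sum is again taken over a regular grid, so the step can be repeated. After $K-1$ steps, only a first-order estimate remains.

The ingredients are standard. The first-order estimate goes back to [DD03, BPY06a, BP07], and the extension of the path by zero comes from [BPA07]. Our shifted sums are, up to a reflection, the generalized convolutions of [DGK11], and identity (3) below is a single step of the commutation relation in Section 2.2 of that paper. Applying the mean value theorem to an individual difference is classical, and [GKK19, Lemma 2] does so for boundary terms. What we have not found in earlier work is its application to the entire sum, before absolute values are taken.

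Section 2 describes the algorithm and includes the usual proof of its stability. Section 3 contains the proof of the error bound. Section 4, which is not needed for that proof, derives several companion estimates of [BPA07] from the same argument.

## 2. SIGMA-DELTA ENCODING OF ARBITRARY ORDER

Throughout, $K$ and $N$ are positive integers and $\mathcal H$ is a finite-dimensional real Hilbert space. The terminology follows [BPA07].

### 2.1. Quantization of sequences.

**Definition 2.1.** A **quantizer with accuracy $\epsilon>0$ on $[-L,L]$** is a map $Q:\mathbb R\to[-L,L]$ with finite range such that $|y-Q(y)|\le\epsilon$ whenever $|y|\le L$. For real inputs $x_1,\dots,x_N$, the **standard $K$th-order sigma-delta algorithm** starts from $u_0^{(1)}=\dots=u_0^{(K)}=0$ and computes, for $j=1,\dots,N$,

$$
y_j=x_j+\sum_{l=1}^K u_{j-1}^{(l)},\qquad q_j=Q(y_j),\qquad u_j^{(0)}=x_j-q_j,
$$

$$
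u_j^{(l)}=u_{j-1}^{(l)}+u_j^{(l-1)}\qquad(1\le l\le K). \tag{1}
$$

There is **no overload** if $|y_j|\le L$ for all $j$.

The following fact is well known; see [BPA07, Proposition 3.2].

**Proposition 2.2.** *If there is no overload, then $|u_j^{(K)}|\le\epsilon$ for all $j$. There is no overload if $|x_j|\le L-(2^K-1)\epsilon$ for all $j$.*

*Proof.* Summing (1) over $l$ gives $u_j^{(K)}=y_j-q_j$, which proves the first claim.

For the second, suppose inductively that $|y_i|\le L$ for $1\le i<j$. Then $|u_i^{(K)}|\le\epsilon$ for $i<j$. By (1), lowering $l$ by one at most doubles such a bound, so $|u_{j-1}^{(l)}|\le2^{K-l}\epsilon$ for $1\le l\le K$. Hence $|y_j|\le|x_j|+(2^K-1)\epsilon\le L$. $\square$

### 2.2. Quantization of vectors.

**Definition 2.3.** Let $A>0$. A sequence $F=\{f_j\}_{j=1}^N$ in $\mathcal H$ is an **$A$-tight frame** for its span if

$$
x=\frac1A\sum_{j=1}^N\langle x,f_j\rangle f_j\qquad\text{for all }x\in\operatorname{span}F .
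$$

For such $x$, we run the algorithm on $x_j=\langle x,f_j\rangle$ and set

$$
Q_F^{(K)}(x)=\frac1A\sum_{j=1}^N q_jf_j .
$$

The **maximal error** $\mathcal E(Q_F^{(K)})$ is the supremum of $\|x-Q_F^{(K)}(x)\|$ over all $x\in\operatorname{span}F$ with $\|x\|\max_j\|f_j\|\le L-(2^K-1)\epsilon$.

By Proposition 2.2 and the Cauchy–Schwarz inequality, no vector in this supremum causes overload.

## 3. ERROR BOUNDS FOR ZERO-TERMINATED FRAME PATHS

### 3.1. Paths and their samples.

**Definition 3.1.** Let $f:[a,b]\to\mathcal H$ be $K-1$ times continuously differentiable, with $f^{(K-1)}$ absolutely continuous. We write

$$
h=\frac{b-a}{N},\qquad t_j=a+jh\quad(j\ge1),\qquad F_N=\{f(t_j)\}_{j=1}^N .
$$

The **$K$th-order total directional variation** of $f$ is

$$
V^{(K)}(f)=\max_{\|v\|=1}\int_a^b|\langle f^{(K)}(t),v\rangle|\,dt .
$$

The path is **$K$th-order zero-terminated** if $f(b)=\dots=f^{(K-1)}(b)=0$.

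A frame path in the sense of [BPA07] has the further property that, for some $C>0$, the samples $F_N$ form an $NC$-tight frame for infinitely many $N$. We need this only for the value of $N$ under consideration.

### 3.2. The estimate for the quantization error.

**Theorem 3.2** ([BPA07, Introduction and Corollary 4.12]). *Let $f$ be a $K$th-order zero-terminated path whose samples $F_N$ form an $NC$-tight frame for their span, and let $Q$ have accuracy $\epsilon$ on $[-L,L]$. If $x\in\operatorname{span}F_N$ causes no overload, then*

$$
\|x-Q_{F_N}^{(K)}(x)\|\le\frac{\epsilon(b-a)^{K-1}}{CN^K}\,V^{(K)}(f).
$$

*In particular, $\mathcal E(Q_{F_N}^{(K)})$ obeys the same bound.*

*Proof.* Fix a unit vector $v$. Let $\varphi(t)=\langle f(t),v\rangle$ on $[a,b]$ and $\varphi(t)=0$ for $t>b$. Because $f$ is zero-terminated, $\varphi$ is $K-1$ times continuously differentiable on $[a,\infty)$, and $\varphi^{(K-1)}$ is absolutely continuous. For $0\le l\le K$ and $s\ge0$, set

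$$
\Phi_l(s)=\sum_{j=1}^N u_j^{(l)}\varphi(t_j+s).
$$

Superscripts on $\varphi$ and $\Phi_l$ denote derivatives. By Definition 2.3,

$$
\Phi_0(0)=NC\,\langle x-Q_{F_N}^{(K)}(x),v\rangle. \tag{2}
$$

For $l\ge1$, we have $u_0^{(l)}=0$ and $\varphi(t_{N+1}+s)=0$, so shifting the index gives $\Phi_l(s+h)=\sum_{j=1}^N u_{j-1}^{(l)}\varphi(t_j+s)$. Therefore (1) yields

$$
\Phi_{l-1}(s)=\Phi_l(s)-\Phi_l(s+h)\qquad(1\le l\le K). \tag{3}
$$

Put $M_l=\sup_{s\ge0}|\Phi_l^{(l)}(s)|$ for $0\le l<K$, and differentiate (3) $l-1$ times. For $l<K$, the mean value theorem applied to $\Phi_l^{(l-1)}$ gives

$$
M_{l-1}\le hM_l. \tag{4}
$$

For $l=K$, the differentiated identity reads

$$
\Phi_{K-1}^{(K-1)}(s)=-\sum_{j=1}^N u_j^{(K)}\int_{t_j+s}^{t_{j+1}+s}\varphi^{(K)}(t)\,dt .
$$

These intervals do not overlap, and $|u_j^{(K)}|\le\epsilon$ by Proposition 2.2. Thus

$$
M_{K-1}\le\epsilon\int_a^b|\varphi^{(K)}(t)|\,dt\le\epsilon V^{(K)}(f). \tag{5}
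$$

Combining (4) and (5), we obtain $|\Phi_0(0)|\le M_0\le h^{K-1}\epsilon V^{(K)}(f)$. Now use (2) and take the supremum over $v$. $\square$

**Remark 3.3.** The quantization rule enters only through the bound on $u^{(K)}$. For any other choice of the $q_j$, with the states defined by (1) from zero initial values, the error estimate holds with $\max_j|u_j^{(K)}|$ in place of $\epsilon$. This remains true for complex Hilbert spaces and complex states, since the mean value inequality used in (4) is valid for complex-valued functions.

## 4. FURTHER ESTIMATES FROM THE SAME ARGUMENT

In this section, $f$ has the regularity of Definition 3.1 but need not be zero-terminated.

### 4.1. Frame variations.

The proof in [BPA07] passes through bounds on higher-order differences of the frame vectors. Here these bounds are by-products.

**Definition 4.1.** For $F=\{f_j\}_{j=1}^N$, put $f_j=0$ when $j>N$, and let $(Df)_j=f_j-f_{j+1}$. Define

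$$
T^{(K)}(F)=\max_{\sigma_j=\pm1}\Big\|\sum_{j=1}^N\sigma_j(D^Kf)_j\Big\| ,
$$

and define $T_0^{(K)}(F)$ in the same way with the sum restricted to $j\le N-K$.

**Proposition 4.2** ([BPA07, Theorem 4.11]). *We have $T_0^{(K)}(F_N)\le h^{K-1}V^{(K)}(f)$. If $f$ is $K$th-order zero-terminated, then also $T^{(K)}(F_N)\le h^{K-1}V^{(K)}(f)$.*

*Proof.* Let $n=N-K$ in the first case and $n=N$ in the second. Fix signs $\sigma_j$ and a unit vector $v$. Extend $\varphi=\langle f,v\rangle$ beyond $b$ by its Taylor polynomial of degree $K-1$ at $b$. Set $\Phi_K(s)=\sum_{j=1}^n\sigma_j\varphi(t_j+s)$, and take (3) as the definition of $\Phi_{K-1},\dots,\Phi_0$. Then

$$
\Phi_0(0)=\Big\langle\sum_{j=1}^n\sigma_j(D^Kf)_j,\,v\Big\rangle ,
$$

because in the first case no sample beyond $b$ occurs, and in the second case the extension is zero. Since $\varphi^{(K)}=0$ beyond $b$, the estimates (4) and (5) hold as before, with $\epsilon=1$. Hence $|\Phi_0(0)|\le h^{K-1}V^{(K)}(f)$. $\square$

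### 4.2. Boundary terms and projections.

Paths with one vanishing derivative fewer are treated in [BPA07, Lemma 4.16] by a smoothing argument. The proof of Theorem 3.2 covers them directly.

**Proposition 4.3.** *In Theorem 3.2, weaken the termination hypothesis to $f^{(l)}(b)=0$ for $0\le l\le K-2$. Then the conclusions hold with $V^{(K)}(f)$ replaced by*

$$
\max_{\|v\|=1}\Big(\int_a^b|\langle f^{(K)}(t),v\rangle|\,dt+|\langle f^{(K-1)}(b),v\rangle|\Big).
$$

*Proof.* Define $\varphi$ and $\Phi_l$ as in the proof of Theorem 3.2. Let $\psi=\langle f^{(K-1)},v\rangle$ on $[a,b]$ and $\psi=0$ beyond $b$. Then $\varphi^{(K-1)}=\psi$ except possibly at $b$, and we interpret $\Phi_l^{(K-1)}(s)$ as $\sum_j u_j^{(l)}\psi(t_j+s)$.

The index shift leading to (3) applies to these sums as well. For $1\le l<K$, the function $\Phi_l^{(l-1)}$ is continuous and piecewise continuously differentiable, so (4) remains valid. In place of (5), we have

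$$
M_{K-1}\le\epsilon\sup_{s\ge0}\sum_{j=1}^N|\psi(t_j+s)-\psi(t_{j+1}+s)|\le\epsilon\Big(\int_a^b|\psi'(t)|\,dt+|\psi(b)|\Big),
$$

since the last parenthesis is the total variation of $\psi$ on $[a,\infty)$. The proof ends as before. $\square$

**Corollary 4.4** (cf. [BPA07, Corollary 4.14 and Theorem 4.17]). *Suppose that $F_N$ is an $NC$-tight frame for $\mathcal H$ and that $Q$ has accuracy $\epsilon$ on $[-L,L]$. Let $P\ne0$ be an orthogonal projection with $Pf^{(l)}(b)=0$ for $0\le l\le K-2$, and let $G_N=\{Pf(t_j)\}_{j=1}^N$. Then*

$$
\mathcal E(Q_{G_N}^{(K)})\le\frac{\epsilon(b-a)^{K-1}}{CN^K}\Big(V^{(K)}(f)+\|Pf^{(K-1)}(b)\|\Big).
$$

*Proof.* For $x$ in the range of $P$, we have $\langle x,Pf(t_j)\rangle=\langle x,f(t_j)\rangle$. Applying $P$ to the expansion of $x$ therefore shows that $G_N$ is an $NC$-tight frame for this range. Moreover, $V^{(K)}(Pf)\le V^{(K)}(f)$, because $\|Pv\|\le\|v\|$. Now apply Proposition 4.3 to the path $Pf$. $\square$

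## REFERENCES

[BP07] B. G. Bodmann and V. I. Paulsen, *Frame paths and error bounds for sigma-delta quantization*, Appl. Comput. Harmon. Anal. **22** (2007), 176–197.

[BPA07] B. G. Bodmann, V. I. Paulsen, and S. A. Abdulbaki, *Smooth frame-path termination for higher order sigma-delta quantization*, J. Fourier Anal. Appl. **13** (2007), 285–307. Statement numbers refer to the preprint version.

[BPY06a] J. J. Benedetto, A. M. Powell, and Ö. Yılmaz, *Sigma-delta ($\Sigma\Delta$) quantization and finite frames*, IEEE Trans. Inform. Theory **52** (2006), 1990–2005.

[BPY06b] J. J. Benedetto, A. M. Powell, and Ö. Yılmaz, *Second-order sigma-delta ($\Sigma\Delta$) quantization of finite frame expansions*, Appl. Comput. Harmon. Anal. **20** (2006), 126–148.

[DD03] I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order*, Ann. of Math. **158** (2003), 679–710.

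[DGK11] P. Deift, C. S. Güntürk, and F. Krahmer, *An optimal family of exponentially accurate one-bit sigma-delta quantization schemes*, Comm. Pure Appl. Math. **64** (2011), 883–919; arXiv:1001.5079.

[GKK19] O. Graf, F. Krahmer, and S. Krause-Solberg, *One-bit sigma-delta modulation on the circle*, arXiv:1911.07647 (2019).

[LPY10] M. Lammers, A. M. Powell, and Ö. Yılmaz, *Alternative dual frames for digital-to-analog conversion in sigma-delta quantization*, Adv. Comput. Math. **32** (2010), 73–102.

[Wan26] S. Wang, *Research report on noise-shaped one-bit coefficients in discrete polynomial Fourier extension*, arXiv:2607.24868 (2026).
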